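# Provable Hinge-Loss Bounds for Online Strategic Classification with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification when agents manipulate their features in order to be accepted, the learner sees only the manipulated features, and the labels are arbitrary. Ahmadi, Beyhaghi, Blum and Naggita (2021) asked for a mistake bound proportional to the hinge loss $H$ of the best separator on the *unmanipulated* features. The best previous bound has an additive term that grows with the square root of the number of rounds. We remove the dependence on the number of rounds and bring the coefficient of $H$ arbitrarily close to one. Against separators of norm $B$, an efficient randomized algorithm makes $(1+\varepsilon)H+\tilde O_\varepsilon(B^2)$ expected mistakes under Euclidean costs, which matches the non-strategic Perceptron up to logarithmic factors in the additive term. We obtain the same coefficient efficiently for $\ell_p$ costs with $2\le p<\infty$ and for weighted $\ell_1$ costs, and inefficiently for every known norm. Under $\ell_1$ costs in $\mathbb R^d$, deterministic learners need a coefficient of at least $d/2$.

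## 1 Introduction

A classifier that screens applicants for loans or jobs alters the data it learns from. Applicants who fall just short of the published rule adjust their features until they pass, and the learner never finds out where they started. Variants of the Perceptron cope with this when the true features are linearly separable, but a little label noise can make them err forever.

We use the model of Ahmadi et al. (2021), with randomized learners as in Ahmadi et al. (2023). Moving from $z$ to $x$ costs $\|x-z\|$ for a fixed norm. In each round $t=1,\dots,T$:

1. An adversary, who may know everything about earlier rounds, chooses an agent $(z_t,y_t)\in\mathbb R^d\times\{\pm1\}$.
2. Without seeing the agent, the learner draws and publishes a halfspace $\{x:w_t^\top x\ge b_t\}$.
3. If the agent can reach the halfspace at cost at most 1, it moves to a cheapest point $x_t$ in it and is accepted. Otherwise it stays at $x_t=z_t$ and is rejected.
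4. The learner observes $(x_t,y_t)$. Accepting a negative agent or rejecting a positive one is a mistake.

The learner does not know $T$. We compare its number of mistakes $M$ with the hinge loss of a fixed comparator $f(z)=u^\top z-\beta$ on the true features,

$$H=\sum_{t=1}^T h_t,\qquad h_t=\max\{0,\,1-y_tf(z_t)\}.$$

Suppose the features lie in the unit ball and the comparator has norm at most $B$. Without manipulation, the Perceptron satisfies $M\le(1+\varepsilon)H+O(B^2/\varepsilon)$ for every $T$ (Gentile, 2003).

With Euclidean manipulation, the strategic Perceptron of Ahmadi et al. (2021) makes $O(B^2)$ mistakes when $H=0$. Those authors showed that it can make unboundedly many mistakes while $H$ stays bounded, and they posed a bound proportional to $H$ as an open problem (their Sections 1 and 8). Ahmadi et al. (2023, Theorem A.6) gave a randomized algorithm with $\mathbb E M\le 2H+2B\sqrt T$. That bound grows with $T$ even if only one label is wrong.

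We answer the question affirmatively. Our results are the following.

1. For $\ell_p$ costs with $2\le p<\infty$, an efficient algorithm achieves $\mathbb EM\le(1+\varepsilon)\mathbb EH+\tilde O_\varepsilon(pB^2)$. It needs to know neither the manipulation radius nor $B$.
2. For any known norm, an inefficient algorithm achieves $\mathbb EM\le(1+\varepsilon)\mathbb EH+\tilde O(dB/\varepsilon^2)$. For weighted $\ell_1$ costs, an efficient algorithm has the same coefficient and additive term $\tilde O(dB^2/\varepsilon^2)$.
3. Under $\ell_1$ costs, no deterministic learner has a bound independent of $T$ with coefficient below $d/2$.

We know of no earlier bound for this model that is proportional to $H$ and independent of $T$. If the sequence of agents is fixed in advance, the comparator may be the best one in hindsight.

### 1.1 Additional Related Work

Hardt et al. (2016) formulated strategic classification as a game between a learner and an agent. Dong et al. (2018) and Chen et al. (2020) proved regret bounds, growing with $T$, for linear classifiers under other models of agent behavior. Shen et al. (2024) extended the strategic Perceptron to other norms on separable data. Balcan and Beyhaghi (2025) tolerate label noise under distributional assumptions. Hutton et al. (2026) study randomized learners on general manipulation graphs, with bounds that involve the horizon, the size of the class or the degree of the graph.

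We use several known tools. Our base learner combines the $p$-norm Perceptron (Grove et al., 2001; Gentile, 2003) with surrogate points like those of Ahmadi et al. (2021) and Shen et al. (2024). Our scheduler is the clipped exponential weights method of Allenberg et al. (2006); see also Lykouris et al. (2018). It passes importance weights to its learners, as in Agarwal et al. (2017). Pools of restarted learners appear in Hazan and Seshadhri (2009). We thin our pool by the repeated halving used in quantile sketches (Munro and Paterson, 1980; Karnin et al., 2016), and its analysis is related to adversarially robust sampling (Ben-Eliezer and Yogev, 2020). Playing from a stationary distribution, as we do in Section 3, is familiar from Blum and Mansour (2007).

### 1.2 Notation

We write $e_i$ for the coordinate vectors, $(a)_+=\max\{a,0\}$, and $q$ for the exponent with $1/p+1/q=1$. Throughout, $B\ge1$ and $0<\varepsilon\le1/20$. The theorems have coefficient $1+O(\varepsilon)$, and rescaling $\varepsilon$ gives the statements above. The notation $\tilde O$ hides logarithmic factors, and a subscript $\varepsilon$ hides powers of $1/\varepsilon$.

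### 1.3 Paper Organization

Section 2 treats $\ell_p$ costs. Section 3 treats general norms and the limits of deterministic learners. Section 4 lists open questions, and the appendices contain the deferred proofs.

## 2 Strategic Classification with $\ell_p$ Costs

In this section the cost is $\|x-z\|_p/\alpha$, where $2\le p<\infty$ and $\alpha\in(0,1]$ is unknown. We assume $\|z_t\|_p\le1$, $\|u\|_q\le B$ and $|\beta|\le B$, so that $h_t\le3B$.

Let $\|v\|_p=1$ and $w_j=\operatorname{sgn}(v_j)|v_j|^{p-1}$, so that $\|w\|_q=w^\top v=1$. By Hölder's inequality and its equality case, the halfspace $\{w^\top x\ge b\}$ accepts exactly the agents with $w^\top z+\alpha\ge b$, and they move only along $v$. Hence

$$(I-vw^\top)x=(I-vw^\top)z. \tag{1}$$

Zou et al. (2021) use this cancellation for $\ell_p$ adversarial perturbations. Our base learner uses it to update without knowing how far an agent moved.

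> **Algorithm 1: Base learner** (parameters $N>0$ and $\sigma,\sigma'\in\{\pm1\}$)
>
> 1. Initialize $S=0$, $\tau=3\sigma'$ and $a=1$.
> 2. Let $v=S/\|S\|_p$ if $\|S\|_p\ge N$, and $v=\sigma e_1$ otherwise. With $w$ as above, propose $\{w^\top x\ge\tau+a\}$.
> 3. On receiving a mistake $(x,y)$ of this proposal with weight $\lambda$:
>    - If $y=+1$, set $g=x$ and $a\leftarrow a-(w^\top x-\tau)_+$.
>    - If $y=-1$, set $g=-x+(w^\top x-\tau)v$.
>    - Set $S\leftarrow S+\lambda g$ and $\tau\leftarrow\tau-\lambda y/N$, and return to step 2.

A *team* consists of four base learners, one for each choice of signs. In each team we fix a *correct member*, one with $\sigma u_1\ge0$ and $\sigma'\beta\ge0$. For a base learner, let $\hat M=\sum\lambda$ and $\hat H=\sum\lambda h_t$, summed over its updates so far.

By (1), a false positive gives $g=-z+sv$ for an unobserved $s\ge0$. The extra term helps when $u^\top v\ge0$ and hurts otherwise. An early burst of noise can make $u^\top v$ negative, after which the learner may never recover. The next lemma shows that a learner cannot keep erring unless some prefix of its updates was very noisy.

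**Lemma 2.1.** Suppose all weights lie in $(0,\Lambda]$ and $N\ge13pB\Lambda/\varepsilon$. If a correct member reaches $\hat M\ge13BN/\varepsilon$, then after that update or some earlier one,

$$\hat H\ge(1-3\varepsilon)\hat M+\varepsilon N/4. \tag{2}$$

The proof is in Appendix A.1. If $H$ is small, then few starting times are followed by a very noisy prefix, so we will start teams at many different times. Running $K$ learners in turn would multiply the mistakes by $K$. The following scheduler avoids this factor.

> **Algorithm 2: Scheduler** (for at most $K$ learners, with $\Lambda=K/\varepsilon$ and $\eta=\varepsilon/\Lambda$)
>
> Initialize counters $L_i=0$. In each round:
>
> 1. Form the distributions $\pi_i\propto e^{-\eta L_i}$ and $\bar\pi_i\propto\pi_i\mathbf 1\{\pi_i\ge\varepsilon/K\}$.
> 2. Draw $i\sim\bar\pi$ and publish the proposal of learner $i$.
> 3. If it errs, pass the mistake to learner $i$ with weight $\lambda=1/\bar\pi_i$, and add $\lambda$ to $L_i$.

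**Lemma 2.2.** Algorithm 2 has the following properties.

1. After $k$ mistakes in total, every learner has $L_i\ge(1-2\varepsilon)k-\Lambda\ln K/\varepsilon$.
2. Let $\lambda_{i,t}$ be the weight passed to learner $i$ in round $t$, or zero if none is passed. Then $\lambda_{i,t}\le\Lambda$, and its conditional mean given the past and $(z_t,y_t)$ is at most 1.

The proof is in Appendix A.2. The additive term still grows with $K$, so we keep only a small random sample of the teams. Set

$$D=\lceil125B/\varepsilon^2\rceil,\qquad n=\lceil\varepsilon^{-2}\log_2^2(D/\varepsilon)\rceil,$$

and let $m\ge0$ be the least integer with $J:=n2^m\ge D/\varepsilon$. Then $m\le\log_2(D/\varepsilon)\le\varepsilon\sqrt n$. Also set

$$K=8n(m+1),\qquad \Lambda=K/\varepsilon,\qquad \Delta=\lceil\Lambda(2pB+\ln K)/\varepsilon^2\rceil,\qquad N=8\Delta/\varepsilon.$$

> **Algorithm 3: Pooled strategic Perceptron**
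>
> Run consecutive *epochs*. Each starts with an empty pool that has levels $0,\dots,m$. For $j=1,\dots,J+D$:
>
> 1. If $j\le J$, add a new team with index $j$ to level 0.
> 2. Run Algorithm 2, with fresh counters, on all learners in the pool until $\Delta$ mistakes occur. These rounds form *block* $j$. Learners keep their states between blocks.
> 3. While some level $k<m$ holds $2n$ teams, pair them consecutively by index. In each pair, flip a fair coin to move one team to level $k+1$, and delete the other.

The pool never holds more than $K$ learners, so a round takes $O(d+K)$ arithmetic operations. After block $J$ exactly $n$ teams remain, which we call the *finalists*.

For the analysis, let $H_j$ be the total hinge loss of the rounds in block $j$. If the game ends during an epoch, we give the unreached blocks $H_j=0$ and still carry out the remaining halvings on the indices. The finalists are then always defined.

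**Definition 2.3.** Let $\rho=(1-7\varepsilon)\Delta$. An index $s\le J$ is *heavy* if there is a *witness* $j\in[s,J+D]$ with $H_s+\dots+H_j\ge\rho\,(j-s+1)$.

The adversary sees which teams survive and can aim its noise at them. The next lemma shows that this gains it little. The reason is that making an old team heavy also makes every younger team heavy.

**Lemma 2.4.** Let $\Phi$ be the fraction of finalists that are heavy. Conditionally on the history at the start of the epoch,

$$\mathbb E\Phi\le\frac{\mathbb E\sum_jH_j}{\rho J}+\varepsilon.$$

The proof is in Appendix A.3. The three lemmas combine to give our main result.

**Theorem 2.5.** For every $T$, every adversary and every comparator with $\|u\|_q,|\beta|\le B$, Algorithm 3 satisfies

$$\mathbb EM\le(1+20\varepsilon)\,\mathbb EH+C_\varepsilon\,pB^2\log^3(2B),\qquad C_\varepsilon=\tilde O(\varepsilon^{-8}).$$

*Proof.* Fix an epoch and condition on the history at its start. We show that if the epoch is completed, then almost all finalists are heavy.

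Imagine that the halving coins are flipped in advance and kept secret until used. Conditioning on them fixes the finalists and leaves Lemma 2.2(2) valid. Fix a finalist $s$, and let $\lambda_t$ be the weight passed to its correct member in round $t$.

Put $\theta=\varepsilon/(3B\Lambda)$, so that $\theta\lambda_th_t\in[0,\varepsilon]$. Since $e^x\le1+(1+\varepsilon)x$ on $[0,\varepsilon]$, the process

$$\exp\Big(\theta\sum_t\big(\lambda_th_t-(1+\varepsilon)h_t\big)\Big),$$

summed from the start of block $s$, is a nonnegative supermartingale. By Ville's inequality, except with probability $e^{-\theta\Delta}\le e^{-1/\varepsilon}\le\varepsilon$, we have

$$\hat H\le(1+\varepsilon)(H_s+\dots+H_j)+\Delta\quad\text{throughout every block }j\ge s. \tag{3}$$

By Lemma 2.2(1) and the choice of $\Delta$, each completed block adds at least $(1-3\varepsilon)\Delta$ to $\hat M$. If the epoch is completed, the finalist therefore reaches

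$$\hat M\ge(1-3\varepsilon)\Delta D\ge104B\Delta/\varepsilon^2=13BN/\varepsilon.$$

Our parameters satisfy $N\ge13pB\Lambda/\varepsilon$, so by Lemma 2.1, inequality (2) holds after an update in some block $j\ge s$. At that moment $\hat M\ge(1-3\varepsilon)\Delta(j-s)$. Since $\varepsilon N/4=2\Delta$, combining (2) and (3) gives

$$(1+\varepsilon)(H_s+\dots+H_j)\ge(1-3\varepsilon)^2\Delta(j-s)+\Delta\ge(1+\varepsilon)\rho\,(j-s+1).$$

Thus $s$ is heavy. Averaging over the finalists and the coins gives $\mathbb E\Phi\ge\mathbb P(\text{completed})-\varepsilon$. By Lemma 2.4,

$$\mathbb E\sum_jH_j\ge\rho J\,\big(\mathbb P(\text{completed})-2\varepsilon\big). \tag{4}$$

Let $Z$ be the number of completed epochs, so that $Z+1$ epochs are started. Summing (4) over the started epochs gives

$$\mathbb EH\ge\rho J\big((1-2\varepsilon)\,\mathbb E[Z+1]-1\big).$$

An epoch contains at most $(J+D)\Delta\le(1+\varepsilon)J\Delta$ mistakes. Hence

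$$\mathbb EM\le\frac{1+\varepsilon}{(1-2\varepsilon)(1-7\varepsilon)}\,\mathbb EH+2J\Delta.$$

The coefficient is at most $1+20\varepsilon$. The additive term has the stated size because $J=O(B/\varepsilon^3)$, $\Lambda=O(\varepsilon^{-3}\log^3(B/\varepsilon))$ and $\ln K=O(B+\log(1/\varepsilon))$. ∎

Increasing $B$ slowly from epoch to epoch removes the need to know it.

**Corollary 2.6 (Unknown margin).** There is an efficient algorithm, given only $p$ and $\varepsilon$, such that for every $B\ge1$ and every comparator with $\|u\|_q,|\beta|\le B$,

$$\mathbb EM\le(1+22\varepsilon)\,\mathbb EH+O\big(\varepsilon^{-1}C_\varepsilon\,pB^2\log^3(2B)\big).$$

The proof is in Appendix A.4.

**Remark 2.7.** For $p=2$ and fixed $\varepsilon$, the hinge term is optimal up to a constant factor, and the additive term is optimal up to $O(\log^3(2B))$ among dimension-free bounds. On uniformly random labels, every learner errs with probability $1/2$ in each round. Taking $z_t=0$ and $f=0$ gives $\mathbb EM=H/2$. Taking $z_t=e_t$ for $t\le\lfloor B^2\rfloor\le d$ and $u=\sum_ty_te_t$ gives $H=0$ and $\mathbb EM=\lfloor B^2\rfloor/2$.

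## 3 Strategic Classification with General Norm Costs

Lemma 2.1 relies on smoothness of the cost. The coefficient $1+O(\varepsilon)$ can be achieved without it. In this section $\|z_t\|_2\le1$, $\|u\|_2\le B$ and $|\beta|\le B$.

**Theorem 3.1.** Suppose $B$ and the cost norm are known. For any norm, and however the agents break ties, Algorithm 4 below satisfies

$$\mathbb EM\le(1+5\varepsilon)\,\mathbb EH+O\big(\varepsilon^{-2}dB\log(B/\varepsilon)\big).$$

Algorithm 4 is not efficient. For weighted $\ell_1$ costs, the other family considered by Ahmadi et al. (2021), the scheduler gives an efficient alternative.

**Theorem 3.2.** Suppose the cost is $\sum_i|x_i-z_i|/\alpha_i$ with $\alpha_i\in(0,1]$. There is an algorithm that knows neither the $\alpha_i$ nor $B$, takes $O(d)$ operations per round, and satisfies

$$\mathbb EM\le(1+4\varepsilon)\,\mathbb EH+O\big(\varepsilon^{-2}d(B^2+\log d)\big).$$

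Both theorems require randomization.

**Proposition 3.3.** Let the cost be $\|x-z\|_1$, with ties broken toward the first coordinate. For every deterministic learner and every $T$, there are a sequence of agents and a comparator with $\|u\|_2\le20d$ and $\beta=0$ such that $M=T$ and $H\le2T/d$.

Appendices B.2 and B.3 prove the last two statements. The rest of this section proves Theorem 3.1.

We run exponential weights over a net of comparators. After a false positive, the learner knows only a line that contains $z$. It charges the comparators using a guessed point on that line. A guess that is too harsh is refunded in expectation, through draws in which the agent is rejected and $z$ is visible.

**The net.** Write $h(\phi;z,y)=(1-y\phi(z))_+$. Taking $\varepsilon/2$-nets for $(1+\varepsilon)u$ and $(1+\varepsilon)\beta$ gives a set $\mathcal F$ of affine functions with $\ln|\mathcal F|=O(d\log(B/\varepsilon))$ and hinge losses at most $4B$. For each comparator $f$, some $\phi^*\in\mathcal F$ is within $\varepsilon$ of $(1+\varepsilon)f$ on the unit ball. Therefore

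$$h(\phi^*;z,y)\le(1+\varepsilon)\,h(f;z,y). \tag{5}$$

**Playing a function.** Let $g$ be affine with linear part $w\neq0$, and let $\|\cdot\|_*$ be the dual of the cost norm. To *play* $g$ is to publish $\{g(x)\ge\|w\|_*\}$. This accepts exactly the agents with $g(z)\ge0$. Call $g$ *regular* if $w^\top v$ has a unique maximizer $v$ on the unit ball of the cost. In that case agents move only along $v$. Regular functions are dense, because $\|\cdot\|_*$ is differentiable almost everywhere.

**A Markov chain.** Fix a distribution $\pi$ on $\mathcal F$. A *state* is a set $G\subseteq\mathcal F$ with $\pi(G)\ge\varepsilon$. For each state, fix a regular $g_G$ within $\varepsilon$ of $\mathbb E_\pi[\phi\mid G]$ on the unit ball, and let $v_G$ be its direction of movement.

Split $\mathcal F$ into the functions with nonnegative slope along $v_G$ and those with negative slope. The parts of mass at least $\varepsilon$ are the *successors* of $G$, written $G\to G'$. Let $P(G,G')$ be proportional to $\pi(G')$ over the successors. At most one part is dropped, so

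$$(1-\varepsilon)P(G,G')\le\pi(G')\le P(G,G'). \tag{6}$$

Let $\mu$ be a stationary distribution of this finite chain.

**Charges.** If $g_G$ errs on $(z,y)$, Jensen's inequality gives $\mathbb E_\pi[h(\phi;z,y)\mid G]\ge1-\varepsilon$. In that case define

$$c_G^{z,y}(\phi)=\frac{\mathbf 1\{\phi\in G\}\,h(\phi;z,y)}{\mathbb E_\pi[h(\cdot\,;z,y)\mid G]}.$$

For $G\to G'$, consider the points $z'$ of the unit ball that lie on the line $z+\mathbb Rv_G$ and satisfy $g_{G'}(z')\ge0$. If there are none, set $\psi_{G,G'}=0$. Otherwise they form a segment. Let $z^\circ$ be its endpoint in direction $-v_G$ if $G'$ is the part with nonnegative slope, and its other endpoint if not. Every $\phi\in G'$ is minimized over the segment at $z^\circ$. Set $\psi_{G,G'}=c_{G'}^{z^\circ,-1}$, which depends on $z$ only through the line.

Finally, let $A_G=\mathbf 1\{g_G(z)\ge0\}$.

> **Algorithm 4: Exponential weights with refunds**
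>
> Let $\pi$ be uniform on $\mathcal F$ and let $\eta=\varepsilon^2/(15B)$. In each round:
>
> 1. Draw $G^-\sim\mu$ and $G\sim P(G^-,\cdot)$. Play $g_G$.
> 2. If $y=+1$, set $\hat\ell=0$ when $A_G=1$, and $\hat\ell=c_G^{z,1}/P(G^-,G)$ when $A_G=0$.
> 3. If $y=-1$, set
> $$\hat\ell=\sum_{G':\,G\to G'}\max\{A_G,A_{G'}\}\,\psi_{G,G'}-\frac{A_{G^-}(1-A_G)}{P(G^-,G)}\,\psi_{G^-,G}.$$
> 4. Update $\pi(\phi)\propto\pi(\phi)e^{-\eta\hat\ell(\phi)}$.

The learner can compute $\hat\ell$. If $A_G=0$, it sees $z$. If $A_G=1$, it needs only the line $z+\mathbb Rv_G=x+\mathbb Rv_G$.

**Lemma 3.4.** Fix the past and the current agent, and let $r$ be the probability of a mistake. Then $|\hat\ell|\le5B/\varepsilon$, and for every $\phi\in\mathcal F$,

$$\mathbb E\hat\ell(\phi)\le\frac{h(\phi;z,y)}{1-\varepsilon},\qquad \mathbb E\langle\pi,\hat\ell\rangle\ge(1-\varepsilon)r,\qquad \mathbb E\langle\pi,\hat\ell^2\rangle\le\frac{15B}{\varepsilon}\,r.$$

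The proof is in Appendix B.1.

*Proof of Theorem 3.1.* We have $|\eta\hat\ell|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. The usual potential argument for exponential weights therefore gives

$$\sum_t\langle\pi_t,\hat\ell_t\rangle-\eta\sum_t\langle\pi_t,\hat\ell_t^2\rangle\le\sum_t\hat\ell_t(\phi^*)+\frac{\ln|\mathcal F|}{\eta}.$$

Taking expectations and applying Lemma 3.4 and (5),

$$(1-2\varepsilon)\,\mathbb EM\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb EH+\frac{15B\ln|\mathcal F|}{\varepsilon^2}.$$

Dividing by $1-2\varepsilon$ proves the theorem. ∎

## 4 Conclusion and Future Work

A randomized learner that sees only manipulated features can keep its expected mistakes within $1+\varepsilon$ times the hinge loss on the true features, plus a term independent of the number of rounds. This answers the hinge-loss question of Ahmadi et al. (2021), with efficient algorithms for both of their cost families. We do not know whether the factor $\log^3(2B)$ in Theorem 2.5 can be removed, and we have not optimized the large power of $1/\varepsilon$. It is also open whether the coefficient $1+\varepsilon$ can be achieved in polynomial time for every norm.

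## Appendix A: Proofs for $\ell_p$ Costs

### A.1 Proof of Lemma 2.1

Primes on $a$ and $\tau$ denote values after an update. Note that $\lambda\le\Lambda\le N$.

**Invariants.** We claim that $\alpha\le a\le1$ and $|\tau|\le3$ always hold. They hold initially.

- On a false negative, $x=z$ and $w^\top z+\alpha<\tau+a$. Thus $a'=\min\{a,\ \tau+a-w^\top z\}\ge\alpha$. Also $\tau>-2$, and $\tau$ decreases by at most 1.
- On a false positive, $w^\top z\ge\tau+a-\alpha\ge\tau$. Thus $\tau\le1$, and $\tau$ increases by at most 1.

By (1), a false positive has $g=-z+sv$ with $s=w^\top z-\tau\in[0,4]$. A false negative has $g=z$. In both cases $g=yz+sv$ for some $s\in[0,4]$, and

$$\|g\|_p\le5,\qquad w^\top g\le y\tau+(a-a'),\qquad u^\top g\ge1-h_t+\beta y+s\,u^\top v. \tag{7}$$

**Growth of the norm.** For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ (Grove et al., 2001; Gentile, 2003). When $\|S\|_p\ge N$, this reads

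$$\|S+\lambda g\|_p^2\le\|S\|_p^2+2\lambda\|S\|_p\,w^\top g+(p-1)\lambda^2\|g\|_p^2.$$

By concavity of the square root,

$$\|S+\lambda g\|_p\le\|S\|_p+\lambda w^\top g+\frac{25(p-1)\lambda^2}{2N}.$$

The update of $\tau$ gives $\lambda y\tau=\frac N2(\tau^2-\tau'^2)+\frac{\lambda^2}{2N}$.

Consider the last update made from a state with $\|S\|_p<N$. Just after it, $\|S\|_p\le N+5\Lambda$. Sum the bound above over the later updates, using (7). The terms in $\tau^2$ and in $a$ telescope, so

$$\|S\|_p\le N+5\Lambda+\tfrac92N+\Lambda+\frac{13p\Lambda\hat M}{N}\le12N+\frac{\varepsilon\hat M}{B}. \tag{8}$$

**Growth of the correlation.** Suppose (2) has failed after every update so far. We show by induction that $u^\top v\ge-\varepsilon/4$ at every update. This is true whenever $v=\sigma e_1$, and in particular at the first update.

Assume it has held so far. Since $\sigma'\beta\ge0$ and $|\tau|\le3$,

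$$\beta\sum\lambda y=\beta N(3\sigma'-\tau)\ge0.$$

Summing the last inequality of (7) with weights $\lambda$ gives

$$u^\top S\ge(1-\varepsilon)\hat M-\hat H>2\varepsilon\hat M-\varepsilon N/4. \tag{9}$$

If $\|S\|_p\ge N$, the next direction therefore has $u^\top v\ge-\varepsilon/4$. This completes the induction.

Finally, $u^\top S\le B\|S\|_p$. So (8) and (9) give $\varepsilon\hat M<12BN+\varepsilon N/4<13BN$, which is the contrapositive of the lemma. ∎

### A.2 Proof of Lemma 2.2

Clipping removes mass at most $\varepsilon$. A learner that can be drawn therefore has $\bar\pi_i\ge\pi_i\ge\varepsilon/K$ and $\pi_i/\bar\pi_i\ge1-\varepsilon$. It receives weight at most $1/\bar\pi_i\le\Lambda$, and only when it is drawn. Since the agent is chosen before the draw, part 2 follows.

For part 1, let $\Psi=\sum_ie^{-\eta L_i}$. Since $\eta\lambda\le\varepsilon$, a mistake by learner $i$ multiplies $\Psi$ by

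$$1-\pi_i(1-e^{-\eta\lambda})\le1-(1-\varepsilon)\eta\,\pi_i/\bar\pi_i\le e^{-(1-2\varepsilon)\eta}.$$

After $k$ mistakes, every learner $j$ has $e^{-\eta L_j}\le\Psi\le Ke^{-(1-2\varepsilon)\eta k}$. Taking logarithms proves the claim. ∎

### A.3 Proof of Lemma 2.4

Let $\Phi_k$ be the fraction of heavy indices among the $J/2^k$ indices that reach level $k$. Then $\Phi=\Phi_m$.

**Level zero.** We use the covering argument of Riesz's rising sun lemma. Take the smallest heavy index $s$ and a witness $j$, discard the indices in $[s,j]$, and repeat. The resulting intervals are disjoint and cover all heavy indices. Each has hinge loss at least $\rho$ times its length. Hence $\Phi_0\le\sum_jH_j/(\rho J)$.

**One halving.** Consider a halving after block $b$, applied to indices $s_1<\dots<s_{2n}\le b$. Let $E$ be the set of these indices that have a witness $j\le b$. The indices and $E$ are determined before the coins of this halving are used.

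Suppose $s\notin E$ is one of these indices and turns out to be heavy, with witness $j>b$. Let $s<s'\le b$. Since $s\notin E$,

$$H_s+\dots+H_{s'-1}<\rho(s'-s).$$

Subtracting this from the witness inequality shows that $s'$ is heavy too. So, whatever happens later, the heavy indices among the $2n$ form a set $E\cup\{s_i:i\ge i_0\}$ for some $i_0\le 2n+1$.

Let $\xi_i=1$ if $s_{2i}$ is kept and $\xi_i=-1$ if $s_{2i-1}$ is kept. Let $X$ be the number of heavy indices kept, minus half the number of heavy indices among the $2n$. Put $c_i=\mathbf 1_E(s_{2i})-\mathbf 1_E(s_{2i-1})$.

A pair entirely before $i_0$ contributes $\xi_ic_i/2$ to $X$. A pair entirely at or after $i_0$ contributes 0. At most one pair remains, and it contributes at most $1/2$. Thus

$$X\le\frac12+\frac12\max_{0\le k\le n}\sum_{i\le k}\xi_ic_i.$$

Given $E$ and the indices, the $\xi_i$ are independent fair signs. By Lévy's maximal inequality, the expected maximum is at most $\mathbb E|\sum_{i\le n}\xi_ic_i|\le\sqrt n$. Hence $\mathbb EX\le\sqrt n$.

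**All levels.** The difference $\Phi_{k+1}-\Phi_k$ is the average of $X/n$ over the halvings at level $k$. Therefore

$$\mathbb E\Phi_m\le\mathbb E\Phi_0+m/\sqrt n\le\mathbb E\Phi_0+\varepsilon.\qquad∎$$

### A.4 Proof of Corollary 2.6

Let $V(B)$ be the value of $J\Delta$ for parameter $B$. In stage $k=0,1,\dots$, run $\lceil V(2^{k+1})/(\varepsilon V(2^k))\rceil$ epochs of Algorithm 3 with parameter $2^k$.

Let $V_e$ be the value of $J\Delta$ in epoch $e$, and let $P_e$ be the probability that epoch $e$ starts. Then $P_e$ is nonincreasing, and $P_{e+1}$ is the probability that epoch $e$ is completed. Let $e_0$ be the first epoch whose parameter is at least $B$, and put $Y=\sum_{e\ge e_0}V_eP_e$. This sum is finite because $T$ is finite.

Within a stage, $V_{e+1}=V_e$. If $e$ ends a stage, then $V_{e+1}P_{e+1}$ is at most $\varepsilon$ times that stage's contribution to $Y$. Hence

$$\sum_{e\ge e_0}V_eP_{e+1}\ge(1-\varepsilon)Y-V_{e_0}.$$

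Inequality (4) applies to every epoch $e\ge e_0$. Summing it gives

$$\mathbb EH\ge(1-7\varepsilon)\big((1-3\varepsilon)Y-V_{e_0}\big).$$

These epochs therefore contain at most $(1+\varepsilon)Y\le(1+22\varepsilon)\mathbb EH+2V_{e_0}$ expected mistakes. Each earlier stage $k$ contains at most $2V(2^{k+1})/\varepsilon+2V(2^k)$ mistakes. Summing over $2^k<B$, with the bound on $J\Delta$ from Theorem 2.5, gives the result. ∎

## Appendix B: Proofs for General Norm Costs

### B.1 Proof of Lemma 3.4

Whenever $c_G^{z,y}$ is defined, it is supported on $G$ and satisfies

$$0\le c_G^{z,y}\le\frac{h(\cdot\,;z,y)}{1-\varepsilon}\le5B,\qquad\langle\pi,c_G^{z,y}\rangle=\pi(G).$$

Thus $\psi_{G,G'}$ is supported on $G'$, lies in $[0,5B]$, and has $\langle\pi,\psi_{G,G'}\rangle\le\pi(G')$. If $A_{G'}=1$, then $z$ belongs to the segment that defines $\psi_{G,G'}$. In that case the choice of $z^\circ$ gives

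$$\psi_{G,G'}\le\frac{h(\cdot\,;z,-1)}{1-\varepsilon},\qquad\langle\pi,\psi_{G,G'}\rangle=\pi(G').$$

The successors of a state are disjoint, and $P(G^-,G)\ge\varepsilon$ by (6). Hence $|\hat\ell|\le5B/\varepsilon$.

**First moments.** Both $G^-$ and $G$ have law $\mu$. Using the identity $\max\{A_G,A_{G'}\}-A_G(1-A_{G'})=A_{G'}$, we obtain

$$\mathbb E\hat\ell=\sum_G\mu(G)\sum_{G':\,G\to G'}\begin{cases}(1-A_{G'})\,c_{G'}^{z,1},&y=+1,\\ A_{G'}\,\psi_{G,G'},&y=-1.\end{cases}$$

In both cases the term for $G'$ vanishes unless $g_{G'}$ errs. If it errs, the term is supported on $G'$, is at most $h(\cdot\,;z,y)/(1-\varepsilon)$, and has $\pi$-mean $\pi(G')$. Disjointness of the successors gives the bound on $\mathbb E\hat\ell(\phi)$. By (6) and stationarity,

$$\mathbb E\langle\pi,\hat\ell\rangle\ge(1-\varepsilon)\sum_{G\to G'}\mu(G)P(G,G')\,\mathbf 1\{g_{G'}\text{ errs}\}=(1-\varepsilon)r.$$

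**Second moment.** For $y=+1$, we have $\hat\ell\ge0$, and the upper bound in (6) gives $\mathbb E\langle\pi,|\hat\ell|\rangle\le r$. For $y=-1$, bounding the charge and the refund separately gives

$$\mathbb E\langle\pi,|\hat\ell|\rangle\le\sum_{G\to G'}\mu(G)P(G,G')\,(2A_G+A_{G'})=3r.$$

Multiplying by the bound $|\hat\ell|\le5B/\varepsilon$ finishes the proof. ∎

### B.2 Proof of Theorem 3.2

Run Algorithm 2, without resets, on $K=2d$ learners indexed by $e\in\{\pm e_1,\dots,\pm e_d\}$. Learner $e$ keeps $\vartheta=(w,b)$, initially zero, and proposes $\{w^\top x\ge b\}$. On a mistake with weight $\lambda$ it adds $\lambda y(\tilde x,-1)$ to $\vartheta$, where:

- if $y=-1$, then $\tilde x=x$;
- if $y=+1$, then $\tilde x=x+se$, for the largest $s\in[0,1]$ with $w^\top(x+se)\le b$.

In both cases $y\,\vartheta^\top(\tilde x,-1)\le0$ and $\|\tilde x\|_2\le2$. Hence $\|\vartheta\|_2^2\le5\Lambda\hat M$.

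Let $i$ attain $\kappa=\max_i\alpha_i|u_i|$, and consider a learner $e\in\{\pm e_i\}$ with $u^\top e=|u_i|$. Put $\vartheta^*=(u,\beta+\kappa)$, so that $\|\vartheta^*\|_2^2\le5B^2$.

On a false positive the move was affordable, so $u^\top\tilde x\le u^\top z+\kappa$. This compares the observed move with the worst one for the comparator, as in the analysis of adversarial training by Zou et al. (2021).

On a false negative the affordable point $z+\alpha_ie$ lies outside the halfspace. So $s\ge\alpha_i$ and $u^\top\tilde x\ge u^\top z+\kappa$.

In both cases $y\,\vartheta^{*\top}(\tilde x,-1)\ge yf(z)\ge1-h_t$. Therefore

$$\hat M-\hat H\le\vartheta^{*\top}\vartheta\le5B\sqrt{\Lambda\hat M}\le\varepsilon\hat M+7B^2\Lambda/\varepsilon.$$

Lemma 2.2 gives $\hat M\ge(1-2\varepsilon)M-\Lambda\ln K/\varepsilon$ and $\mathbb E\hat H\le\mathbb EH$. Thus

$$(1-3\varepsilon)\,\mathbb EM\le\mathbb EH+\frac{2d\,(7B^2+\ln 2d)}{\varepsilon^2}.\qquad∎$$

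### B.3 Proof of Proposition 3.3

Let $\mathbf 1$ be the all-ones vector, $z_0=\mathbf 1/(16d)$ and $u_j=20d\,e_j-4\cd\mathbf 1$. Then $u_j^\top z_0=1$ and $\|u_j\|_2\le20d$.

We build $d$ sequences that produce identical observations, so the learner publishes the same halfspace $(w,b)$ on all of them. Sequence $j$ is compared with $u_j$. Each round is chosen as follows.

- If an agent at $z_0$ would be rejected, all sequences use $(z_0,+1)$.
- Otherwise, if an agent at $-z_0$ would be accepted, all sequences use $(-z_0,-1)$.

Both choices cause a mistake with no hinge loss. If neither applies, then $w\ne0$, and we rescale so that $\|w\|_\infty=1$. Since $-z_0$ is rejected, $b>1-w^\top z_0\ge15/16$. Let $i$ be the first coordinate with $|w_i|=1$.

- If $w_i=-1$, all sequences use $z=3z_0+e_i/2$ with label $+1$. It is rejected because $w^\top z+1\le11/16$. Its hinge loss is zero because $u_j^\top z\ge1$ for every $j$.
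- If $w_i=1$, sequence $i$ uses $(z_0,-1)$, with hinge loss 2. Every other sequence uses $(z_0+e_i/2,-1)$, with hinge loss 0. Both points have $w^\top z\le9/16<b$, and both are accepted because $z_0$ is. They move along $e_i$ to the same point on the boundary.

All points lie in the unit ball, and every round is a mistake. The $d$ hinge losses sum to at most $2T$, so one of them is at most $2T/d$. ∎
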